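# One-Pass Regularised Regression Outlasts the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online algorithms CIRR and OSLOG take one reweighted ridge step per observation as a substitute for solving the LASSO. We ask how long they keep irrelevant features out of the model, and we find the first-order answer for Gaussian data. If the irrelevant features are uncorrelated with the relevant ones, the first false discovery comes $\pi e/2\approx4.27$ times later than it does for the exactly solved LASSO with the same penalty. The correlation among the irrelevant features does not affect this factor. For general irrepresentable designs the factor lies between $3$ and $\pi e/2$, unless a false discovery occurs in a short start-up phase, which we rule out for three classes of designs. With independent irrelevant features, one pass attains, asymptotically, a fraction $2/(\pi e)\approx0.23$ of the prediction error of the LASSO tuned in hindsight.

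*Keywords:* Regression, Regularisation, Online learning, Variable selection

## 1. Introduction

$L_1$ regularised regression, or LASSO [1], uses one parameter for two purposes. The penalty must be large enough to exclude irrelevant features, and it then shrinks the relevant ones by a corresponding amount. A classical way of computing the LASSO is to repeat ridge regression, weighting the penalty by the previous solution [2, 3].

In online learning the data arrive one trial at a time. Jamil and Bouchachia [4] proposed to take a single reweighting step on each trial. Their algorithms, Competitive Iterative Ridge Regression (CIRR) and Online Shrinkage via Limit of Gibbs Sampler (OSLOG), predict differently but end every trial with the same weights. We use the name OSLOG for this common sequence of weights. The experiments in [4] show that it discards features, which suggests a question: *does one pass select features as well as the LASSO that it approximates?*

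When the relevant coefficients are not small, it selects them better. The LASSO admits a feature as soon as its current correlation with the residual reaches the penalty $a$. OSLOG admits a feature only when the *geometric mean* of all its past correlations reaches $a$, and noise finds this harder to achieve. In this paper we:

1. determine the time of OSLOG's first false discovery, with its exact constant (Theorems 1 and 2);
2. show that it exceeds the corresponding time for the LASSO by a factor between $3$ and $\pi e/2$, and that neither bound can be improved (Theorem 3 and Corollary 1);
3. deduce that OSLOG can have a smaller prediction error than the LASSO has with any penalty (Theorem 4).

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 analyses OSLOG, Section 5 compares it with the LASSO, and Section 6 concludes.

## 2. Literature review

For a fixed data set, [3] studied the convergence of the reweighting iteration to the LASSO and solved its one-dimensional case explicitly. The analysis of the one-pass version in [4] concerns cumulative loss, and we use none of its bounds. Precise asymptotics for reweighted least squares were given in [11] for a different scheme, in which each iteration uses a fresh batch.

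Selection by the LASSO is governed by the irrepresentable condition [5, 6]. Bellec [7] showed that the LASSO is limited by noise when its penalty is small and by bias when its penalty is large, even if the penalty depends on the data. The LASSO half of our Theorem 4 follows that idea. Steinhardt, Wager and Liang [8] gave a streaming algorithm that excludes irrelevant features and essentially attains the rate of the LASSO. More recent streaming estimators include [9, 10]. Where [8] matches the batch LASSO in order of magnitude, we obtain exact constants and find them strictly better than the LASSO's. Table 1 shows the simplest case.

| Method | Relevant feature $i$ enters at trial | First false discovery at trial | Critical $a^2$ for horizon $T$ |
|---|---|---|---|
| LASSO | $a/\lvert\beta_i\rvert$ | $a^2/(2\sigma^2\ln n)$ | $2\sigma^2T\ln n$ |
| OSLOG | $ea/\lvert\beta_i\rvert$ | $\pi e\,a^2/(4\sigma^2\ln n)$ | $\frac{4}{\pi e}\sigma^2T\ln n$ |

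Table 1: First-order behaviour for $n$ independent standard features, coefficients $\beta_i$ and noise variance $\sigma^2$.

Several ideas below have close relatives. Diagonal linear networks also revive dormant coordinates by accumulating gradients, and they move between restricted least squares solutions [12, 13]. Their time averages are related to the LASSO path [14]. In those works the data are fixed, whereas our constant comes from the fluctuation of a growing sample. Stability selection [15] also asks a feature to look relevant on many subsamples. Describing extreme Gaussian paths by their energy goes back to Strassen [16]; see also [17]. The case $\rho=0$ of Lemma 1 is the formal limit, as $q\to0$, of the sharp inequality between $\|f\|_q$ and $\|f'\|_2$ used in [16], and we claim no novelty for that case.

## 3. Problem formulation

Let $X_t$ have rows $x_1',\dots,x_t'$, with $x_k\in\mathbb R^n$, and let $Y_t=(y_1,\dots,y_t)'$. Put $G_t=X_t'X_t$ and $b_t=X_t'Y_t$. The LASSO at trial $t$ minimises $\frac12\|Y_t-X_tw\|^2+a\|w\|_1$. With this normalisation, its solutions are fixed points of the update below.

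> **Algorithm 1:** The weights of CIRR and OSLOG [4]
>
> Initialise $a>0$ and $w_0=(1,\dots,1)'$. For $t=1,2,\dots$:
> 1. Read $x_t$ and $y_t$.
> 2. Set $D_{t-1}=\operatorname{diag}(|w_{t-1,1}|,\dots,|w_{t-1,n}|)$.
> 3. Set $w_t=(aD_{t-1}^{-1}+G_t)^{-1}b_t$.

Equivalently, $w_t=D_{t-1}g_t$, where
$$g_t=(a\mathbf I+G_tD_{t-1})^{-1}b_t=\tfrac1aX_t'(Y_t-X_tw_t).$$
Hence
$$|w_{t,j}|=\prod_{k=1}^t|g_{k,j}|.\tag{1}$$

Some assumption on the data is necessary, since $y_1=0$ makes every weight zero for ever. We split the features into a relevant set $S=\{1,\dots,s\}$ and an irrelevant set $N$. The trials are independent and identically distributed, with
$$x_{t,S}=u_t,\qquad x_{t,j}=\gamma_j'u_t+z_{t,j}\quad(j\in N),\qquad y_t=\beta'u_t+\sigma\varepsilon_t.$$
Here $u_t\sim\mathcal N(0,\Sigma)$, $z_t\sim\mathcal N(0,\Gamma)$ and $\varepsilon_t\sim\mathcal N(0,1)$ are independent. Every centred Gaussian design can be written in this form. We let $a\to\infty$ and assume the following.

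- **(A1)** $s\ge1$, $\sigma>0$, the positive definite matrix $\Sigma$ and the vector $\beta$ are fixed. No entry of $\beta$ is zero. The irrelevant features have unit variance.
- **(A2)** With $\theta=\operatorname{sign}\beta$, we have $\rho_j:=|\gamma_j'\theta|\le\bar\rho$ for a fixed $\bar\rho<1$. This is the irrepresentable condition.
- **(A3)** $\ln n=a^{o(1)}$ and $\mathbb E\max_j|z_{1,j}|\to\infty$.

The matrix $\Gamma$ is otherwise arbitrary and may be singular. Both methods are equivariant under changing the sign of a feature, so we may assume $\gamma_j'\theta=\rho_j$.

The weights of OSLOG are almost surely non-zero, so a false discovery has to be defined by a tolerance. Let $t_0=\lceil a^{1/2}\rceil$ and $t_1=\lceil a^{3/2}\rceil$, and define
$$\tau=\min\{t>t_0:\|w_{t,N}\|_1>a^{-3}\},$$
$$\tau_L=\min\{t\ge t_1:\text{some LASSO solution at trial }t\text{ is non-zero on }N\}.$$
Thus the LASSO is forgiven any false discovery before trial $t_1$.

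For an absolutely continuous $f$ on $[0,1]$ with $f(0)=0$, we call $\int_0^1f'^2$ its *energy*. For $0\le\rho<1$ let
$$\kappa(\rho)=\inf\Big\{\int_0^1f'^2:\ f(0)=0,\ \int_0^1\ln(\rho+|f|)\ge0\Big\},\tag{2}$$
and write $\kappa_j=\kappa(\rho_j)$. Our results are stated in terms of
$$m_O=\mathbb E\max_{j\in N}\frac{|z_{1,j}|}{\sqrt{\kappa_j}},\qquad m_L=\mathbb E\max_{j\in N}\frac{|z_{1,j}|}{1-\rho_j},\qquad T_O=\frac{a^2}{\sigma^2m_O^2},\qquad T_L=\frac{a^2}{\sigma^2m_L^2}.$$
By (A3) and Lemma 1, both $m_O$ and $m_L$ tend to infinity and are $O(\sqrt{\ln n})$. So $T_O$ and $T_L$ are $a^{2-o(1)}$ and $o(a^2)$.

We write $v_t=w_{t,S}$, let $U_t$ consist of the first $s$ columns of $X_t$, and put
$$\bar\tau=\min(\tau,a^2),\qquad W_{t,j}=\frac\sigma a\sum_{k\le t}z_{k,j}\varepsilon_k.$$
The letters $c,C$ denote positive constants and $L$ denotes a deterministic factor $a^{o(1)}$. All three may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

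We use three standard facts [18, 19].

- **(F1)** By Bernstein's inequality and a union bound, w.h.p. $|p_t|\le L$ and $|\sum_{k\le t}(p_kq_k-\mathbb Ep_kq_k)|\le L\sqrt t$ for all $t\le a^2$ and all coordinates $p,q$ of $(x,z,\varepsilon,y)$.
- **(F2)** If $\zeta$ is a centred Gaussian vector whose coordinates have variance at most $C$, then $\max_j\zeta_j$ has variance at most $C$. Hence, if the coordinates are split into boundedly many classes, the expected maximum over some class is within $O(1)$ of the overall one. In particular, $\mathbb E\max_j|\zeta_j|=\mathbb E\max_j\zeta_j+O(1)$.
- **(F3)** (Lévy's inequality.) Partial sums $P_k$ of independent symmetric random vectors satisfy $\mathbb P(\max_{k\le T}\|P_k\|>x)\le2\mathbb P(\|P_T\|>x)$ in any norm.

## 4. Analysis of OSLOG

The argument has the following steps.

- Lemma 1 solves problem (2).
- Lemmas 2 and 3 bound the factors in (1) from above and below.
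- Lemma 4 shows that the relevant weights converge.
- Theorem 1 locates the first false discovery.
- Theorem 2 deals with the start-up phase.

**Lemma 1.** *For $\omega\in(0,\infty]$ let $I=\int_0^\omega e^{-x^2/2}dx$ and $V=I^{-1}\int_0^\omega x^2e^{-x^2/2}dx$. Every $\rho\in[0,1)$ equals $e^{(V-\omega^2)/2}$ for some $\omega$, and then $\kappa(\rho)=Ve^VI^2$. The function $\kappa$ is continuous, and*
$$3\le\frac{\kappa(\rho)}{(1-\rho)^2}\le\frac{\pi e}2.\tag{3}$$
*The ratio equals $\pi e/2$ at $\rho=0$ and tends to $3$ as $\rho\to1$.*

*Proof.* The quantity $e^{(V-\omega^2)/2}$ is continuous in $\omega$, tends to $1$ as $\omega\to0$ and vanishes at $\omega=\infty$. This gives the first claim. Define $\xi(r)$ and $h(r)$ by
$$\int_0^{\xi(r)}e^{-x^2/2}dx=(1-r)I,\qquad h=e^{(V-\xi^2)/2}.$$
Then $\xi'=-Ie^{\xi^2/2}$ and $\int_0^1\xi^2=V$. With $\mu=e^VI^2$, it follows that
$$h(0)=\rho,\quad h'=\sqrt\mu\,\xi,\quad h'(1)=0,\quad h''=-\mu/h,\quad\int\ln h=0,\quad\int h'^2=\mu V.$$
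So $h-\rho$ is feasible in (2). If $f$ is feasible with finite energy and $p=\rho+|f|$, concavity of the logarithm gives
$$0\le\int\ln p\le\int\frac{p-h}h=\frac1\mu\int(p'-h')h'\le\frac{\|h'\|_2}\mu\big(\|f'\|_2-\|h'\|_2\big).$$
In the integration by parts, the boundary term at $0$ vanishes because $|p-h|(r)\le C\sqrt r$ and $rh'(r)^2\le\int_0^rh'^2\to0$. Hence $\kappa(\rho)=\mu V$, and $\omega=\infty$ gives $\kappa(0)=\pi e/2$. For $\rho_0<1$, the graph of $\kappa$ over $[0,\rho_0]$ is the continuous image of a compact subset of $(0,\infty]$. So $\kappa$ is continuous.

Let $h_0$ be the function $h$ for $\rho=0$. Since $\ln(\rho+(1-\rho)h_0)\ge(1-\rho)\ln h_0$, the function $(1-\rho)h_0$ is feasible. This proves the upper bound in (3). For the lower bound, Jensen's inequality shows that every feasible $f$ satisfies
$$1-\rho\le\int|f|\le\int(1-r)|f'(r)|\,dr\le\|f'\|_2/\sqrt3.$$
Finally, $f(r)=3(1+\eta)(1-\rho)(r-r^2/2)$ has energy $3(1+\eta)^2(1-\rho)^2$, and $\int\ln(\rho+f)=\eta(1-\rho)+O((1-\rho)^2)$. For each $\eta>0$ it is therefore feasible when $\rho$ is close to $1$. □

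**Lemma 2.** *W.h.p., $|g_{t,j}|\le C(t+L)/a$ for all $j$ and all $t\le a^2$. In particular, $|w_{t,j}|\le e^{-t}$ for $t\le ca$. Moreover, for $t_0\le t\le\bar\tau$ and $j\in N$, we have $\|w_{t,N}\|_1\le Ca^{-2}$, $\|v_t\|\le C$ and*
$$g_{t,S}=\frac ta\Sigma(\beta-v_t)+O\Big(\frac{L\sqrt t}a\Big),\tag{4}$$
$$g_{t,j}=\gamma_j'g_{t,S}+W_{t,j}+O\Big(\frac{L\sqrt t\,\|\beta-v_t\|+1}a\Big).\tag{5}$$

*Proof.* Work on the event (F1). The vector $w_t$ minimises a ridge objective, so comparison with zero gives $\|Y_t-X_tw_t\|\le\|Y_t\|$. The Cauchy–Schwarz inequality gives the first bound, and (1) gives the second.

Thus $\|w_{t,N}\|_1\le a^{-3}$ for $t_0\le t<\tau$, and one further trial multiplies this norm by at most $Ca$. It follows that $\|U_tv_t\|\le C\sqrt t$. Since $U_t'U_t\succeq ct\mathbf I$ for $t\ge t_0$, we get $\|v_t\|\le C$.

The residual equals $\sigma(\varepsilon_k)_{k\le t}+U_t(\beta-v_t)-X_{t,N}w_{t,N}$. Taking its inner products with the columns of $U_t$ and with $(z_{k,j})_{k\le t}$, and using (F1), gives (4) and (5). □

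**Lemma 3.** *W.h.p., $|g_{t,j}|\ge e^{-L}$ for all $j$ and all $t\le\bar\tau$.*

*Proof.* Write $D=D_{t-1}$, and let $p=(a\mathbf I+DG_{t-1})^{-1}e_j$, where $e_j$ is the $j$th unit vector. The vector $p$ depends only on earlier trials. Given those trials and $x_t$, the variable $g_{t,j}$ is affine in $y_t$ and hence Gaussian. By the Sherman–Morrison formula, its standard deviation is
$$\frac{\sigma|p'x_t|}{1+x_t'D(a\mathbf I+G_{t-1}D)^{-1}x_t}\ge\frac{\sigma|p'x_t|}{1+\|D\|\|x_t\|^2/a}.$$
Let $K$ be the covariance matrix of $x_t$. Given the earlier trials, $p'x_t$ is Gaussian with standard deviation $\|K^{1/2}p\|$.

A Gaussian variable is smaller in modulus than $\eta$ times its standard deviation with probability at most $\eta$. Apply this twice with $\eta=1/(na^3)$ and take a union bound. W.h.p., for all $j$ and $t\le a^2$,
$$|g_{t,j}|\ge\frac{\sigma\eta^2\|K^{1/2}p\|}{1+\|D\|\|x_t\|^2/a}.$$

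We can write $G_{t-1}=K^{1/2}HK^{1/2}$, where $H$ is a sum of outer products of standard Gaussian vectors. By Markov's inequality for the trace, w.h.p. $\|H\|\le na^3$ for all $t\le a^2$. Since $e_j=ap+DG_{t-1}p$,
$$c\le\|K^{1/2}e_j\|\le\big(a+\|K\|\|D\|\|H\|\big)\|K^{1/2}p\|.$$
We have $\|K\|\le Cn$ and $\|x_t\|^2\le nL$. For $t\le\bar\tau$, Lemma 2 gives $\|D\|\le C$. Hence $|g_{t,j}|\ge(na)^{-C}\ge e^{-L}$. □

By Lemma 2, even the relevant weights become exponentially small at first. The next lemma shows that they all recover, for every $\Sigma$.

**Lemma 4.** *W.h.p., for $t_1\le t\le\bar\tau$ and $j\in N$, we have $v_t=\beta+O(a^{-1/2})$, $g_{t,S}=\theta+O(a^{-1/2})$ and*
$$g_{t,j}=\rho_j+W_{t,j}+O(La^{-1/2}).\tag{6}$$

*Proof.* Work on the events of Lemmas 2 and 3, and suppose $\bar\tau\ge t_1$. Consider the trials with $a\ln a\le t\le\bar\tau$. All $o(1)$ terms are uniform over them. Put
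$$Q(v)=(v-\beta)'\Sigma(v-\beta),\qquad q(v)=\Sigma(\beta-v),\qquad\Delta_t=\|v_t-v_{t-1}\|.$$
Let $\mathcal E=\{v:v_iq_i(v)=0\text{ for all }i\}$. A point of $\mathcal E$ is determined by its support, so $\mathcal E$ is finite. It contains $\beta$.

By (4), $q(v_t)=(a/t)g_{t,S}+o(1)$. Also
$$g_{t,i}(v_{t,i}-v_{t-1,i})\ge|v_{t-1,i}|(g_{t,i}^2-|g_{t,i}|)\ge-C.$$
Therefore, for some $\chi=o(1)$,
$$Q(v_{t-1})-Q(v_t)\ge c\Delta_t^2+2q(v_t)'(v_t-v_{t-1})\ge c\Delta_t^2-\chi.\tag{7}$$
Moreover, $|v_{t-1,i}|q_i(v_t)=(a/t)v_{t,i}+o(1)=o(1)$, so
$$|v_{t,i}q_i(v_t)|\le C\Delta_t+o(1).\tag{8}$$

*There are boundedly many large steps.* Call trial $t$ quiet if $c\Delta_t^2\le2\chi$. By (8) and compactness, on a quiet trial $Q(v_{t-1})$ and $Q(v_t)$ are within some $\chi'=o(1)$ of the same element of $Q(\mathcal E)$. Let $\psi(x)$ be the length of the part of $[0,x]$ at distance more than $\chi'$ from $Q(\mathcal E)$. Then $\psi(x)=x+o(1)$ uniformly.

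The potential $\psi(Q(v_t))$ is unchanged on quiet trials. On the other trials $Q$ falls by at least $c\Delta_t^2/2$, by (7). So the potential never increases, and it falls by at least $c\delta^2/2-o(1)$ whenever $\Delta_t>\delta$. Since it is bounded, for each fixed $\delta>0$ only boundedly many trials have $\Delta_t>\delta$.

*The weights cannot stay long near a wrong point.* Fix $r>0$ so small that the $r$-balls around the points of $\mathcal E$ are more than $r$ apart, and that on each ball, except the one around $\beta$, some $|q_i|$ is bounded away from zero. By (8) there is a fixed $\delta<r$ such that $\Delta_t\le\delta$ forces $v_t$ into one of the balls. A run of consecutive trials with $\Delta_t\le\delta$ therefore stays in one ball.

If that ball is not the one around $\beta$, then (4) gives a fixed $i$ with $|g_{t,i}|\ge ct/a\ge e$ throughout the run. If the run starts at trial $t$, Lemma 3 gives $\ln|v_{t-1,i}|\ge-Lt$. This logarithm rises by at least $1$ per trial and is bounded above, so the run ends by trial $Lt$.

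There are boundedly many runs, so the weights reach the ball around $\beta$ by trial $L^Ca\ln a=a^{1+o(1)}$. From then on, monotonicity of the potential gives $Q(v_t)\le Cr^2+o(1)$. As $r$ can be arbitrarily small, $v_t=\beta+o(1)$ for $t\ge t_1-2$.

For $t\ge t_1-1$ the ratio $g_{t,i}=v_{t,i}/|v_{t-1,i}|$ is now bounded, so (4) gives $v_t=\beta+O(a^{-1/2})$. Substituting back into the ratio gives $g_{t,S}=\theta+O(a^{-1/2})$ for $t\ge t_1$. Then (5) gives (6). □

We can now locate the first false discovery.

**Theorem 1.** *Assume (A1)–(A3) and fix $\delta\in(0,1)$. Then w.h.p.*

(i) *either $\tau\le t_1$ or $\tau>(1-\delta)T_O$;*

(ii) *$\tau\le(1+\delta)T_O$.*

*Proof of (i).* By continuity of $\kappa$, choose $\eta>0$ such that $e^\eta(\bar\rho+\eta)<1$ and
$$e^{2\eta}(1-\delta/2)\kappa(\rho)<\kappa\big(e^\eta(\rho+\eta)\big)\quad\text{for all }\rho\le\bar\rho.$$
Applying (2) to $e^\eta f$ shows that
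$$\int_0^1\ln(\rho+\eta+|f|)<-\eta\quad\text{whenever }f\text{ has energy at most }(1-\delta/2)\kappa(\rho).\tag{9}$$

Fix a large integer $B$. Let $T$ be $(1-\delta)T_O$ rounded up to a multiple of $B$, and split the first $T$ trials into $B$ equal blocks. Condition on the noise $(\varepsilon_k)$. The increment of $W$ over block $l$ is $(\sigma\nu_l/a)\zeta^{(l)}$, where $\nu_l^2$ is the sum of $\varepsilon_k^2$ over the block and the $\zeta^{(l)}$ are independent $\mathcal N(0,\Gamma)$ vectors. W.h.p. $\nu_l^2=(1+o(1))T/B$.

For each unit vector $\alpha\in\mathbb R^B$, the vector $\sum_l\alpha_l\zeta^{(l)}$ is again $\mathcal N(0,\Gamma)$. Applying (F2) on arbitrarily fine finite nets of such vectors gives
$$\max_j\frac1{\kappa_j}\sum_l\big(\zeta_j^{(l)}\big)^2\le(1+o_P(1))\,m_O^2.$$
Let $f_j$ be the piecewise linear function with $f_j(l/B)=W_{lT/B,j}$. W.h.p., simultaneously for all $j$, its energy is at most
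$$(1+o(1))\frac{\sigma^2Tm_O^2}{a^2}\kappa_j\le(1-\delta/2)\kappa_j.$$

By (F2) and (F3), w.h.p. no coordinate of $W$ moves by more than $C/\sqrt B$ within a block, where $C$ does not depend on $B$. The energy bound also gives $|f_j(t_1/T)|\le C\sqrt{t_1/T}=o(1)$. So, if $B$ is large enough, (6) gives
$$|g_{k,j}|\le\rho_j+\eta+|f_j(r)-f_j(t_1/T)|$$
for $t_1<k\le\min(\tau,T)$ and $r\in[(k-1)/T,k/T]$.

Rescaling $[t_1/T,t/T]$ to $[0,1]$ does not increase the energy of $f_j-f_j(t_1/T)$. Hence (9) and (1) give
$$|w_{t,j}|\le e^{-\eta(t-t_1)}|w_{t_1,j}|\qquad\text{for }j\in N,\ t_1\le t\le\min(\tau,T).\tag{10}$$
If $t_1<\tau\le T$, summing (10) over $j$ at $t=\tau$ contradicts the definition of $\tau$. □

*Proof of (ii).* We find one feature whose correlation follows a path slightly above the minimiser of (2). Let $T=\lfloor(1+\delta)T_O\rfloor$, and fix $\lambda>1$ with $\lambda^6<1+\delta$.

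Split $[0,\bar\rho]$ into finitely many intervals, on each of which $\kappa$ varies by a factor of at most $\lambda^2$. Classify the irrelevant features by the interval containing $\rho_j$. By (F2), for large $a$ some class $N'$, whose interval has left endpoint $\rho$, satisfies
$$\frac{\sigma\sqrt T}a\,\mathbb E\max_{j\in N'}z_{1,j}\ge\lambda^2\sqrt{\kappa(\rho)}.\tag{11}$$
There are finitely many possible values of $\rho$, so we may treat it as fixed.

There is a continuous, strictly positive $\varphi$ on $[0,1]$ with $\int\varphi^2=1$ such that
$$F(r):=\lambda\sqrt{\kappa(\rho)}\int_0^r\varphi\quad\text{satisfies}\quad\int_0^1\ln(\rho+F)>0.\tag{12}$$
Indeed, take $\varphi$ proportional to $\min(h',M)+1/M$, with $h$ as in Lemma 1. As $M\to\infty$, $F$ converges uniformly to $\lambda(h-\rho)$, and $F(r)\ge cr$ by concavity. Dominated convergence gives (12) for large $M$.

Now define
$$\alpha_k=\frac{\varphi(k/T)\varepsilon_k}{\big(\sum_{l\le T}\varphi(l/T)^2\varepsilon_l^2\big)^{1/2}},\qquad\zeta=\sum_{k\le T}\alpha_kz_k,$$
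and let $J$ be the first index maximising $\zeta_j$ over $N'$. Given the noise, $\zeta$ is $\mathcal N(0,\Gamma)$ and is independent of the family $(z_k-\alpha_k\zeta)_k$. Given both the noise and $\zeta$, the variable $\rho_J+W_{t,J}$ is therefore Gaussian with mean
$$\mu_t=\rho_J+\frac\sigma a\zeta_J\sum_{k\le t}\alpha_k\varepsilon_k$$
and variance at most $\sigma^2a^{-2}\sum_{k\le T}\varepsilon_k^2$.

Let $t_2=\lceil a^{7/4}\rceil$. By Bernstein's inequality, w.h.p. $\sum_{k\le t}\alpha_k\varepsilon_k=(1+o(1))\sqrt T\int_0^{t/T}\varphi$ uniformly for $t_2<t\le T$. Together with (11) and (F2), this shows that w.h.p. the variance above is $o(1)$ and
$$ca^{-1/4}\le\rho+F(t/T)\le\mu_t\le C\qquad(t_2<t\le T).$$
Condition on values of the noise and of $\zeta$ for which this holds.

It remains to show that visits of $g_{t,J}$ close to zero cost little. Put $R_t=(\rho_J+W_{t,J})/\mu_t$ and
$$A_t=\max\{|R_t|-La^{-1/4},\ e^{-L}\}.$$
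If $\tau>T$ and the events of Lemmas 3 and 4 hold, then $|g_{t,J}|\ge\mu_tA_t$ for $t_2<t\le T$.

A Gaussian variable with mean $1$ has density at most an absolute constant on $[-\frac12,\frac12]$, whatever its variance. So $\mathbb P(|R_t|\le x)\le Cx$ for all $x>0$. Writing $\ln^-x=\max(0,-\ln x)$, we get
$$\mathbb E\ln^-A_t\le\int_0^L\mathbb P\big(|R_t|\le e^{-x}+La^{-1/4}\big)\,dx\le C.$$
The part of this integral beyond $x_0$ is at most $Ce^{-x_0}+o(1)$. For fixed $\epsilon>0$ and $t\ge\epsilon T$, the variance of $R_t$ tends to zero uniformly, so the part below any fixed $x_0$ tends to zero. Since $x_0$ and $\epsilon$ are arbitrary, $\sum_{t_2<t\le T}\mathbb E\ln^-A_t=o(T)$.

Apply Markov's inequality to this sum, and Lemma 3 to the first $t_2$ trials. As $F$ is increasing, (1) shows that w.h.p. the event $\tau>T$ implies
$$\ln|w_{T,J}|\ge-Lt_2+T\int_{t_2/T}^1\ln(\rho+F)-o(T)>0.$$
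But $\tau>T$ also implies $|w_{T,J}|\le a^{-3}$. So $\tau\le T$ w.h.p. □

**Theorem 2.** *Assume (A1)–(A3) and one of the following, with $\bar\gamma$ fixed:*

(a) *$\gamma_j=0$ for all $j$;*

(b) *$\Sigma=\mathbf I$ and $\|\gamma_j\|_1\le\bar\gamma<2/e$ for all $j$;*

(c) *$\Sigma=\mathbf I$, the $|\beta_i|$ are equal, and $\|\gamma_j\|_1\le\bar\gamma<1$ for all $j$.*

*Then $\tau/T_O\to1$ in probability. Moreover, for fixed $\delta\in(0,1)$, w.h.p. $|w_{t,j}|\le e^{-ct}$ for all $j\in N$ and all $t\le(1-\delta)T_O$.*

*Proof.* It suffices to prove that $|w_{t,j}|\le e^{-ct}$ for $j\in N$ and $t\le\min(t_1,\tau)$. This forces $\tau>t_1$, and then Theorem 1 and (10) apply. By Lemma 2 the bound already holds for $t\le ca$.

For $t\le\min(t_1,\tau)$ we have
$$g_{t,j}=\gamma_j'g_{t,S}+o(1).\tag{13}$$
For $t\ge t_0$ this follows from (5) and (F1). For $t<t_0$, all entries of $g_t$ are $o(1)$. This settles case (a).

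Now let $\Sigma=\mathbf I$. Fix $i\in S$, with $\beta_i>0$ without loss of generality. Put $r_t=t\beta_i/a$ and $d_t=|v_{t,i}|$. For $t\ge t_0$, solving (4) gives
$$g_{t,i}=\frac{\tilde r_t}{1+td_{t-1}/a},\qquad\frac1{d_t}=\frac1{\tilde r_td_{t-1}}+\frac{1+o(1)}{\beta_i},\tag{14}$$
where $\tilde r_t=(1+o(1))r_t$ uniformly. Iterating,
$$\frac1{d_t}=\frac1{d_{t_0}}\prod_{l=t_0+1}^t\tilde r_l^{-1}+\frac{1+o(1)}{\beta_i}\sum_{k=t_0+1}^t\ \prod_{l=k+1}^t\tilde r_l^{-1}.$$

Fix $\epsilon>0$ and suppose $r_t\ge e+\epsilon/2$. Since $r_l$ increases and $t!\ge(t/e)^t$, the geometric mean of $r_{k+1},\dots,r_t$ is at least $r_t/e$. So $\prod_{l=k+1}^t\tilde r_l^{-1}\le e^{-c(t-k)}$. Lemma 3 gives $1/d_{t_0}\le e^{Lt_0}$, so the first term is $o(1)$. By dominated convergence the sum is $r_t/(r_t-1)+o(1)$. Thus, uniformly in this range,
$$d_t=\beta_i(1-1/r_t)+o(1).\tag{15}$$

From (14) and (15) we obtain $|g_{t,i}|\le\Phi(r_t)+o(1)$ for all $t\le\min(t_1,\tau)$, where $\Phi(r)=r$ for $r\le e+\epsilon$ and $\Phi(r)=1$ otherwise.

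In case (b), (13) shows that the arithmetic mean of $|g_{1,j}|,\dots,|g_{t,j}|$, and hence their geometric mean, is at most $\bar\gamma(e+\epsilon)/2+o(1)$. In case (c), $r_t$ does not depend on $i$, so $|g_{t,j}|\le\bar\gamma\Phi(r_t)+o(1)$. For $t\ge ca$ the geometric mean is then at most $\bar\gamma(1+\epsilon/e)+o(1)$. For small $\epsilon$ both bounds are below $1$, and (1) completes the proof. □

**Remark 1.** Under Theorem 2 the irrelevant weights are exponentially small. So the tolerance $a^{-3}$ can be replaced by $a^{-p}$ for any $p\ge3$ without changing the result.

**Remark 2.** The memory of OSLOG also delays true discoveries. When $\Sigma=\mathbf I$, (14) keeps $d_t$ exponentially small while $r_t\le e-\epsilon$. For $r_t\ge e+\epsilon$, (15) is the soft-thresholded value $\beta_i-a/t$. So a relevant feature enters $e$ times later than it does in the LASSO.

## 5. Comparison with LASSO

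This section contains three results.

- Theorem 3 gives the time of the LASSO's first false discovery, by the primal–dual argument of [6].
- Corollary 1 compares the two times.
- Theorem 4 compares the prediction errors.

**Theorem 3.** *Under (A1)–(A3), $\tau_L/T_L\to1$ in probability.*

*Proof.* For $t_1\le t\le a^2$, let $\tilde v_t=(U_t'U_t)^{-1}(U_t'Y_t-a\theta)$. On the event (F1), $\tilde v_t=\beta+O(a^{-1/2})$. So $\tilde v_t$ has signs $\theta$ and is the unique solution of the LASSO restricted to $S$. As in (5), the inner product of its residual with feature $j\in N$, divided by $a$, is $\rho_j+W_{t,j}+o(1)$.

If all these numbers have modulus below $1$, then $(\tilde v_t,0)$ is the unique LASSO solution. If one exceeds $1$, no solution is supported on $S$.

Fix $\delta\in(0,1)$. Given the noise, $W_t$ is distributed as $(\sigma/a)(\sum_{k\le t}\varepsilon_k^2)^{1/2}z_1$. By (F2) and (F3), w.h.p. $|W_{t,j}|\le(1-\delta/3)(1-\rho_j)$ for all $j$ and all $t\le(1-\delta)T_L$. By (F2), w.h.p. some $j$ has $W_{t,j}\ge(1+\delta/3)(1-\rho_j)$ at $t=\lfloor(1+\delta)T_L\rfloor$. Since $1-\rho_j\ge1-\bar\rho$, the result follows. □

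**Corollary 1.** *Under the assumptions of Theorem 2,*
$$\frac\tau{\tau_L}=\frac{m_L^2}{m_O^2}+o_P(1),\qquad3\le\frac{m_L^2}{m_O^2}\le\frac{\pi e}2.$$
*In case (a), $\tau/\tau_L\to\pi e/2$ in probability, for all $\Sigma$ and $\Gamma$. Every value in $(3,\pi e/2]$ is the limit for some design. Under (A1)–(A3) alone, the displayed conclusion holds on the event $\tau>t_1$.*

*Proof.* The ratio follows from Theorems 1–3. Applying (3) inside the maxima that define $m_O$ and $m_L$ gives the bounds. If all $\rho_j$ equal $\rho$, then $m_L^2/m_O^2=\kappa(\rho)/(1-\rho)^2$, and $\rho=0$ in case (a). Case (c), with $s=1$, $\gamma_j=\rho$ and $\Gamma=(1-\rho^2)\mathbf I$, realises every $\rho\in[0,1)$. Lemma 1 then gives the range of limits. □

At a given horizon, OSLOG can therefore use a smaller penalty, which shrinks the relevant weights less. Let $w^*=(\beta,0)$, and measure prediction error by $\mathcal R(w)=\|X_T(w-w^*)\|^2$.

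**Theorem 4.** *Assume (A1), with $\gamma_j=0$ and $\Gamma=\mathbf I$. Let $T,n\to\infty$ with $\ln n=T^{o(1)}$. Fix $\delta>0$ and run OSLOG with*
$$a^2=(1+\delta)\frac4{\pi e}\sigma^2T\ln n.$$
*Then w.h.p. $\tau>T$, and*
$$\frac{\mathcal R(w_T)}{\inf\mathcal R(\hat w)}\to(1+\delta)\frac2{\pi e}\quad\text{in probability}.$$
*The infimum is over all LASSO solutions $\hat w$ at trial $T$, for all penalties $\lambda>0$.*

*Proof.* Here $m_L^2=(2+o(1))\ln n$ and $m_O^2=2m_L^2/(\pi e)$. So $T_O=(1+\delta+o(1))T$, and Theorem 2 gives $\tau>T$ w.h.p.

Drop the subscript $T$ from $X$ and $U$, and write $\varepsilon=(\varepsilon_k)_{k\le T}$. Since $U'\varepsilon=O_P(\sqrt T)=o_P(a)$, Lemmas 2 and 4 give
$$U'U(v_T-\beta)=\sigma U'\varepsilon-ag_{T,S}+O(1)=-a(\theta+o_P(1)).$$
The irrelevant weights are negligible, so
$$\mathcal R(w_T)=(1+o_P(1))\,a^2\theta'\Sigma^{-1}\theta/T.$$

Put $\lambda_0=\sigma\sqrt{2T\ln n}$ and $\mathcal R_0=\lambda_0^2\theta'\Sigma^{-1}\theta/T$. It remains to show that $\inf\mathcal R(\hat w)=(1+o_P(1))\mathcal R_0$. For the upper bound, take $\lambda=(1+\epsilon)\lambda_0$ with $\epsilon>0$ fixed. By Theorem 3, w.h.p. the solution is supported on $S$, and the same calculation gives the error $((1+\epsilon)^2+o_P(1))\mathcal R_0$.

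For the lower bound, consider any $\lambda$ and any solution $\hat w$ with $\mathcal R(\hat w)\le\mathcal R_0$. Put $d=\hat w-w^*$. The following estimates hold w.h.p., uniformly over these choices.

Fix $k$, and let $\bar x$ be the average of the $k$ irrelevant columns having the largest inner products with $\varepsilon$. Given $\varepsilon$, these inner products are independent $\mathcal N(0,\|\varepsilon\|^2)$ variables before ordering. So $\sigma\bar x'\varepsilon=(1+o_P(1))\lambda_0$. By (F1), $\|\bar x\|^2\le2T/k$. The optimality conditions of the LASSO give
$$\lambda\ge\bar x'(\sigma\varepsilon-Xd)\ge(1-o_P(1))\lambda_0-\sqrt{2T\mathcal R_0/k}.$$
The last term is $C\lambda_0/\sqrt k$ and $k$ is arbitrary. Hence $\lambda\ge(1-o_P(1))\lambda_0$.

Comparing the objective at $\hat w$ and at $w^*$ gives $\lambda\|\hat w\|_1\le\lambda\|\beta\|_1+\sigma\|\varepsilon\|\sqrt{\mathcal R_0}$. So $\|\hat w\|_1\le C$, and (F1) gives $U'Xd=U'Ud_S+O(L\sqrt T)$. Since $\|U'Xd\|\le C\sqrt{T\mathcal R_0}$, we get $d_S=o(1)$.

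Thus $\hat w_S$ has signs $\theta$, and the optimality conditions on $S$ read $U'Xd=\sigma U'\varepsilon-\lambda\theta$. Projecting $Xd$ onto the columns of $U$,
$$\mathcal R(\hat w)\ge(U'Xd)'(U'U)^{-1}(U'Xd)\ge(1-o_P(1))\mathcal R_0.\qquad\square$$

**Remark 3.** The constant $4/(\pi e)$ is sharp. If $1+\delta$ is replaced by $1-\delta$, Theorem 1(ii) gives a false discovery by trial $T$ w.h.p.

**Remark 4.** Theorem 4 concerns fixed non-zero coefficients and is not a minimax statement. It compares OSLOG with the LASSO only. Refitting or a non-convex penalty [2] can remove the shrinkage bias altogether.

## 6. Conclusions

One reweighting step per trial defines an estimator that differs from the LASSO to first order. It shrinks the relevant weights as the LASSO does, but it selects by a geometric mean over the whole stream. For independent standard features, this delays true discoveries by a factor $e$ and the first false discovery by a factor $\pi e/2$. The second delay allows a prediction error that no tuning of the LASSO attains.

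Our results are asymptotic, assume Gaussian data with a fixed number of relevant features, and concern exact arithmetic. For irrepresentable designs outside Theorem 2, we have not excluded false discoveries before trial $a^{3/2}$. Characterising when these occur, and allowing the number of relevant features to grow, remain open.
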